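# On the Simes condition and Donsker's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The positive dependence condition behind the Simes inequality is shown to govern the whole empirical process. Under this condition, the mean squared Kolmogorov–Smirnov statistic lies between 1/4 and 9 times the average pairwise medial correlation, and finite-dimensional convergence to a continuous process, with bounded variances, implies weak convergence. For a stationary ergodic field, Donsker's theorem holds, with convergence of the expected Kolmogorov–Smirnov statistic, if and only if the rank correlations are summable. A necessary and sufficient condition is also given for normal statistics with correlations of any sign.

## 1. Introduction

Let $U_1,\dots,U_n$ be $U(0,1)$ random variables, such as null $p$-values, with ordered values $U_{1:n}\le\dots\le U_{n:n}$ and empirical cdf $\hat F_n$. Put
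$$Z_n(t)=\hat F_n(t)-t,\qquad D_n=\sup_{0\le t\le1}|Z_n(t)|.$$
The inequality of Simes [27] states that
$$P\{U_{i:n}>i\alpha/n,\ i=1,\dots,n\}\ge1-\alpha. \tag{1.1}$$
Sarkar [23] proved it for multivariate totally positive (MTP$_2$) distributions. In [25] he stressed that it depends only on the following property, called positive dependence through stochastic ordering (PDS) by Block et al. [6].

**Condition 1.1.** For each $i$ and each bounded coordinatewise nondecreasing $\phi$, the regression $E\{\phi(U_1,\dots,U_n)\mid U_i=u\}$ has a version that is nondecreasing in $u$.

This is the positive regression dependence of Benjamini and Yekutieli [3], imposed on the null statistics alone. It holds for MTP$_2$ distributions, normal distributions with nonnegative correlations, and reversible stochastically monotone Markov chains. It is preserved by increasing transformations of the coordinates and by the reflection $\mathbf U\mapsto\mathbf 1-\mathbf U$.

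Inequality (1.1) says that $\hat F_n(t)$ seldom exceeds $t/\alpha$. It does not say how close $\hat F_n(t)$ is to $t$, which is what determines the realized false discovery proportion and the behavior of goodness-of-fit tests. The generalized Simes inequality [24, 25] brings in $k$th order joint distributions, but under a condition stronger than PDS. Sarkar [25] closes by presenting such results as bounds on order statistics through low-dimensional marginals, and by pointing to nonparametric testing.

We show that under Condition 1.1 the bivariate marginals determine the size of $D_n$, and that one number per pair suffices. Let
$$\beta_{ij}=4P\{U_i\le\tfrac12,\ U_j\le\tfrac12\}-1,\qquad \bar\beta_n=n^{-2}\sum_{i,j}\beta_{ij},$$
so that $\beta_{ij}$ is the medial correlation. We prove in Section 2 that
$$\tfrac14\bar\beta_n\le E D_n^2\le9\bar\beta_n. \tag{1.2}$$
No stationarity, mixing or higher order information is used. In Section 3 we prove that tightness of the empirical process is automatic when the finite-dimensional limit is continuous. This leads to our main result, Theorem 3.2: for stationary ergodic PDS fields on $\mathbb Z^d$, the exact condition for Donsker's theorem with convergence of $\sqrt n\,ED_n$ is $\sum_j\operatorname{Cov}(U_0,U_j)<\infty$.

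The closest earlier work concerns associated sequences, a class that also contains the MTP$_2$ sequences. Yu [29], Shao and Yu [26] and Louhichi [16] proved Donsker's theorem under polynomial decay of the covariances, the last requiring $O(j^{-a})$ with $a>4$. Demichev [12] relaxed the rate under a stronger form of positive dependence of the pairs. Under PDS we need no rate. Remark 3.1 shows that association cannot replace PDS in our results.

Normal statistics need not be PDS when some correlations are negative or the tests are two-sided. Their empirical process was studied in the stationary case by Dehling and Taqqu [10] and Csörgő and Mielniczuk [9], and for general arrays by Delattre and Roquain [11]. Section 4 gives a necessary and sufficient condition for a Gaussian limit. In particular, it removes an assumption that the authors of [11] suspected to be unnecessary.

Throughout, $\|\cdot\|$ is the supremum norm, $\|\cdot\|_p$ is the $L^p$ norm, and $\omega(f,\delta)=\sup_{|s-t|\le\delta}|f(s)-f(t)|$. Weak convergence of processes, written $\Rightarrow$, is in $D[0,1]$.

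## 2. Maximal form of the Simes inequality

Let $S_n=2Z_n(1/2)$ be the sign statistic, so that $ES_n^2=\bar\beta_n$. In this section $g$ is any nonnegative, nondecreasing, convex function that is positive wherever it appears in a denominator.

**Theorem 2.1.** *Assume Condition 1.1. For $0<s<1$ and $\lambda>0$, let $A=\{\sup_{t\ge s}Z_n(t)/t\ge\lambda\}$. Then*
$$\lambda P(A)\le E\{I(A)Z_n(s)/s\},\qquad P(A)\le \frac{Eg(Z_n(s)/s)}{g(\lambda)}. \tag{2.1}$$
*In particular, if $0<\alpha<1$, $1\le k\le n$ and $N=\#\{i:U_i\le k\alpha/n\}$, then*
$$P\{U_{i:n}>i\alpha/n,\ i=k,\dots,n\}\ge1-\frac{Eg(N)}{g(k)}. \tag{2.2}$$

**Theorem 2.2.** *(a) Under Condition 1.1, inequality (1.2) holds, and for $\lambda>0$,*
$$P\{\sup_tZ_n(t)\ge\lambda\}\le 2Eg(S_n)/g(\lambda). \tag{2.3}$$

*(b) Let $X_1,\dots,X_n$ be PDS with arbitrary continuous cdfs $F_1,\dots,F_n$, and compute $\bar\beta_n$ from $U_i=F_i(X_i)$. Then*
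$$E\sup_x\Big|\frac1n\sum_{i=1}^n\{I(X_i\le x)-F_i(x)\}\Big|^2\le100\,\bar\beta_n .$$

Two lemmas are needed. Write $\xi_i(t)=I(U_i\le t)-t$.

**Lemma 2.1.** *Assume Condition 1.1, and let $\psi$ be a bounded nonincreasing function of $\mathbf U$. Then $c_i(t)=E\{\psi\,\xi_i(t)\}$ is concave on $[0,1]$ and vanishes at both ends. Consequently $c_i(t)/t$ is nonincreasing, $c_i(t)/(1-t)$ is nondecreasing, and $0\le c_i(t)\le2c_i(1/2)$.*

*Proof.* We have $c_i(t)=\int_0^t[E(\psi\mid U_i=u)-E\psi]\,du$, and the integrand is nonincreasing. □

Thus $C_{ij}(s,t)=E\{\xi_i(s)\xi_j(t)\}$ is concave in each argument, and
$$\min(s,1-s)\min(t,1-t)\,\beta_{ij}\le C_{ij}(s,t)\le\beta_{ij}. \tag{2.4}$$
Integrating over the unit square gives
$$0\le\beta_{ij}/16\le\operatorname{Cov}(U_i,U_j)\le\beta_{ij}. \tag{2.5}$$

The next lemma consists of demimartingale inequalities of the kind due to Newman and Wright [18]. We include the proof.

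**Lemma 2.2.** *Let $M_0=0,M_1,\dots,M_L$ be bounded nonincreasing functions of $\mathbf U$. Suppose that $E\{\psi(M_{j+1}-M_j)\}\ge0$ for every $j$ and every bounded nonincreasing $\psi$. Then:*

*(i) for $\lambda>0$ and $A=\{\max_jM_j>\lambda\}$, we have $\lambda P(A)\le E\{M_LI(A)\}$;*

*(ii) both $\max_jM_j-M_L$ and $M_L-\min_jM_j$ have second moment at most $EM_L^2$.*

*Proof.* Let $M_j^*=\max_{l\le j}M_l$ and $\Delta_j=M_{j+1}-M_j$. Summing from the first passage above $\lambda$ gives
$$\sum_{j<L}I(M_j^*>\lambda)\Delta_j\le(M_L-\lambda)I(A).$$
Each term on the left has nonnegative mean, which proves (i).

For (ii), put $H_j=M_j^*-M_j$. Then $H_{j+1}=(H_j-\Delta_j)_+$, so
$$H_{j+1}^2\le H_j^2-2M_j^*\Delta_j+M_{j+1}^2-M_j^2 .$$
Since $E(M_j^*\Delta_j)\ge0$, summation gives $EH_L^2\le EM_L^2$. The same calculation applies to $-M$, because $E(\Delta_j\min_{l\le j}M_l)\ge0$. □

**Remark 2.1.** The monotonicity of $c_i(t)/t$ is the familiar step in proofs of false discovery rate control [3, 5]. Under independence, $Z_n(t)/t$ is a reverse martingale, a fact exploited by Storey et al. [28]. Under PDS it need not be one (Heesen and Janssen [13]). Lemma 2.1 shows that it is still a reverse demimartingale.

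*Proof of Theorem 2.1.* By Lemma 2.1, the sequence $M_j=Z_n(t_j)/t_j$, with $1=t_0>\dots>t_L=s$, satisfies the assumptions of Lemma 2.2. Apply part (i) at a level $\lambda'<\lambda$, refine the grid using right continuity, and let $\lambda'\uparrow\lambda$. This gives the first inequality in (2.1). Jensen's inequality conditional on $A$ gives the second.

For (2.2), take $s=k\alpha/n$ and $\lambda=1/\alpha-1$. Then $A$ is the event that $U_{i:n}\le i\alpha/n$ for some $i\ge k$, and the first inequality reads $kP(A)\le E\{NI(A)\}$. Apply Jensen's inequality again. □

*Proof of Theorem 2.2.* (a) Lemma 2.2 applies to $Z_n(t)/t$ as $t$ decreases from $1$ to $1/2$, and to $Z_n(t)/(1-t)$ as $t$ increases from $0$ to $1/2$. Both processes end at $S_n$. Each has the sign of $Z_n(t)$ and at least its absolute value. The argument for (2.1), applied to each half, gives (2.3).

Part (ii) of the lemma gives $D_n\le|S_n|+\max(H^{(1)},\dots,H^{(4)})$, where each $H^{(l)}$ has second moment at most $\bar\beta_n$. Hence $\|D_n\|_2\le3\bar\beta_n^{1/2}$. The lower bound follows from $D_n\ge|S_n|/2$.

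(b) The process to be bounded is $n^{-1}\sum_i\xi_i(F_i(x))$. Split it into three parts using
$$\xi_i(t)=\xi_i(t\wedge\tfrac12)+\xi_i(t\vee\tfrac12)-\xi_i(\tfrac12).$$
For $t\le1/2$, write $\xi_i=B_i-A_i$, where
$$A_i(t)=\int_0^t\frac{\xi_i(s)}{1-s}\,ds,\qquad B_i(t)=\xi_i(t)+A_i(t).$$
Both are bounded nonincreasing functions of $\mathbf U$. With $\psi$ as in Lemma 2.1, the derivatives of $E\{\psi A_i(t)\}$ and $E\{\psi B_i(t)\}$ are $c_i(t)/(1-t)$ and $(1-t)\{c_i(t)/(1-t)\}'$. Both are nonnegative.

Lemma 2.2 therefore applies, as $x$ increases, to the averages of $A_i(F_i(x)\wedge\frac12)$ and of $B_i(F_i(x)\wedge\frac12)$. By part (ii), the supremum of the absolute value of each average has $L^2$ norm at most $1+\sqrt2$ times that of its final value. By (2.4), $\|Z_n(s)\|_2\le\bar\beta_n^{1/2}$ for all $s$. The first part thus contributes at most
$$(1+\sqrt2)(\tfrac12+2\log2)\,\bar\beta_n^{1/2}<4.6\,\bar\beta_n^{1/2}$$
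to the $L^2$ norm. By reflection, so does the second. The third contributes $\bar\beta_n^{1/2}/2$, and the total is less than $10\bar\beta_n^{1/2}$. □

**Remark 2.2.** Taking $g(x)=x_+$ and $k=1$ in (2.2) recovers (1.1). If $g$ interpolates $\binom xk$ linearly between the integers, the right side of (2.2) becomes
$$1-\sum_{i_1<\dots<i_k}P\{\max_jU_{i_j}\le k\alpha/n\}.$$
This is a $k$th order Simes inequality, for linear critical values, that needs only PDS.

Now suppose that $n$ hypotheses are tested by the Benjamini–Hochberg procedure [2] at level $\alpha$. Let $R$ be the number of rejections, FDP the false discovery proportion, $\pi_0>0$ the proportion of true nulls, and $\hat F^0$ the empirical cdf of the null $p$-values.

**Corollary 2.1.** *Let the null $p$-values be uniform and PDS. The other $p$-values may depend on them in any way. With $s=k\alpha/n$ and $v=\operatorname{Var}\hat F^0(s)/s^2$, we have, for $\lambda>0$,*
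$$P\{R\ge k,\ \mathrm{FDP}\ge(1+\lambda)\pi_0\alpha\}\le\frac v{v+\lambda^2},$$
$$E\{(\mathrm{FDP}-\pi_0\alpha)^2I(R\ge k)\}\le6\pi_0^2\alpha^2v.$$

*Proof.* When $R\ge k$, the threshold $\tau=\alpha R/n$ is at least $s$, and
$$\mathrm{FDP}=\pi_0\alpha\,\hat F^0(\tau)/\tau. \tag{2.6}$$
The first bound is (2.1) with $g(x)=(x+v/\lambda)_+^2$. The second follows from Lemma 2.2(ii), since $(1+\sqrt2)^2<6$. □

## 3. Donsker's theorem under the PDS condition

Tightness of an empirical process is usually proved through moments of order higher than two, and this is where rates of decay enter. The first theorem of this section avoids that step. It is a counterpart of a theorem of Aldous [1] on martingales.

**Theorem 3.1.** *For each $n$, let $Z_n$ be formed from a PDS vector with uniform marginals. Let $G_n=b_nZ_n$, where $b_n>0$ and $\sup_nb_n^2\bar\beta_n<\infty$. If the finite-dimensional distributions of $G_n$ converge to those of a process $G$ with continuous paths, then $G_n\Rightarrow G$.*

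The vectors for different $n$ need not be related, and $G$ need not be Gaussian. The theorem therefore also applies under long-range dependence.

**Theorem 3.2.** *Let $(U_j)_{j\in\mathbb Z^d}$ be stationary and ergodic, with uniform marginals and with every finite subfamily PDS. Let $G_n=\sqrt n\,Z_n$ be formed from the cube $\{1,\dots,m\}^d$, where $n=m^d$.*

*(a) If $\sum_j\operatorname{Cov}(U_0,U_j)<\infty$, then $G_n\Rightarrow G$ and $E\|G_n\|\to E\|G\|<\infty$. Here $G$ is a centered Gaussian process with continuous paths and covariance*
$$\Gamma(s,t)=\sum_{j\in\mathbb Z^d}C_{0j}(s,t).$$

*(b) If $\sum_j\operatorname{Cov}(U_0,U_j)=\infty$, then $E\|G_n\|\to\infty$.*

The proofs use the full concavity in Lemma 2.1, through the following statement about random thresholds.

**Lemma 3.1.** *Assume Condition 1.1. If $T$ is a nondecreasing function of $\mathbf U$ with values in $[0,u]$, then*
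$$EZ_n(T)\le EZ_n(T+h),\qquad 0\le h\le1-u.$$

*Proof.* Suppose first that $T$ takes the values $t_0<\dots<t_L$. Then
$$Z_n(T+h)=Z_n(t_L+h)-\sum_{j<L}I(T\le t_j)\{Z_n(t_{j+1}+h)-Z_n(t_j+h)\}.$$
The first term has mean zero. Each $I(T\le t_j)$ is nonincreasing in $\mathbf U$, so $t\mapsto E\{I(T\le t_j)Z_n(t)\}$ is concave. Its increment over $[t_j+h,t_{j+1}+h]$ is therefore nonincreasing in $h$. Hence $EZ_n(T+h)$ is nondecreasing in $h$.

For general $T$, round up to finer and finer grids containing $u$, and use right continuity and bounded convergence. □

*Proof of Theorem 3.1.* By (1.2), $\sup_nE\|G_n\|^2<\infty$. By Fatou's lemma, $E\|G\|^2<\infty$. We will show that $G_n$ has no narrow peaks that a moving average would miss.

*Step 1: moving averages converge.* For $0<\eta<1$ and $0\le t\le1-\eta$, let
$$A_n(t)=\eta^{-1}\int_t^{t+\eta}G_n(x)\,dx,$$
and define $A$ from $G$ in the same way. The function $A_n$ is bounded by $\|G_n\|$ and has Lipschitz constant at most $2\|G_n\|/\eta$. So $(A_n)$ is tight in $C[0,1-\eta]$.

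Replace $A_n(t)$ by the average of $G_n$ at $L$ independent uniform points of $[t,t+\eta]$, chosen independently of the data. The mean squared error is at most $E\|G_n\|^2/L$, and the same holds for $G$. Given the points, these averages converge jointly in distribution. It follows that $A_n$ converges weakly to $A$, jointly with any finite set of values of $G_n$.

*Step 2: the maximum over an interval.* Fix $0\le s<u<1$, $\eta<1-u$ and a level $a$. Let $T$ be the first $t\in[s,u]$ with $G_n(t)\ge a$, and let $T=u$ if there is none. The first point exists because $G_n$ is upper semicontinuous. Since $G_n$ is nonincreasing in $\mathbf U$, $T$ is nondecreasing in $\mathbf U$. Put
$$e_n=|G_n(s)-A_n(s)|+|G_n(u)-A_n(u)|+\omega(A_n,\eta).$$
We claim that
$$G_n(T)-A_n(T)+e_n\ge0. \tag{3.1}$$
This is clear if $T\in\{s,u\}$. Otherwise $G_n(T)\ge a$ and $G_n<a$ on $[s,T)$. If $T-\eta\ge s$, then $A_n(T)\le A_n(T-\eta)+e_n\le a+e_n$. If $T-\eta<s$, then $A_n(T)\le G_n(s)+e_n\le a+e_n$. This proves (3.1).

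Averaging Lemma 3.1 over $h\in[0,\eta]$ gives $EG_n(T)\le EA_n(T)$. The nonnegative variable in (3.1) thus has mean at most $Ee_n$. By Markov's inequality, for $\gamma>0$,
$$P\Big\{\max_{[s,u]}G_n\ge a,\ \max_{[s,u]}A_n\le a-\gamma\Big\}\le Ee_n/\gamma.$$
Summing over the levels $a=l\gamma$, for integers $|l|\le K$, yields
$$P\Big\{\max_{[s,u]}G_n>\max_{[s,u]}A_n+2\gamma\Big\}\le P\{\|G_n\|>K\gamma\}+\frac{(2K+1)Ee_n}{\gamma}.$$

Since $e_n\le6\|G_n\|$, the variables $e_n$ are uniformly integrable. Step 1 gives $\limsup_nEe_n\le3E\omega(G,\eta)$, which tends to zero with $\eta$. Letting $n\to\infty$, then $\eta\to0$, then $K\to\infty$, we obtain
$$\lim_{\eta\to0}\limsup_nP\Big\{\max_{[s,u]}G_n>\max_{[s,u]}A_n+2\gamma\Big\}=0. \tag{3.2}$$

*Step 3: tightness.* Let $\delta=1/L$ and $J_l=[l\delta,(l+1)\delta]$, for $0\le l<L$. Apply (3.2) to $J_0,\dots,J_{L-2}$ and use Step 1. This gives
$$\limsup_nP\Big\{\max_{l\le L-2}\big[\max_{J_l}G_n-G_n(l\delta)\big]>3\gamma\Big\}\le P\{\omega(G,2\delta)\ge\gamma\}.$$
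For the last interval, (2.1) gives
$$P\{\max_{J_{L-1}}G_n\ge\gamma\}\le \frac{E|G_n(1-\delta)|}{(1-\delta)\gamma}.$$
Here $E|G_n(1-\delta)|\to E|G(1-\delta)|$, which tends to zero with $\delta$. Hence $\max_{l<L}[\max_{J_l}G_n-G_n(l\delta)]$ tends to zero in probability as $n\to\infty$ and then $\delta\to0$.

The reflected vector $\mathbf 1-\mathbf U$ is PDS, and its process is $-G_n((1-t)-)$. The same conclusion therefore holds for $\max_{l<L}[G_n((l+1)\delta)-\inf_{J_l}G_n]$. It also holds for $\max_{l<L}|G_n((l+1)\delta)-G_n(l\delta)|$, by finite-dimensional convergence. Together these give
$$\lim_{\delta\to0}\limsup_nP\{\omega(G_n,\delta)>\gamma\}=0\quad\text{for every }\gamma>0,$$
which is the usual criterion for tightness [4]. □

*Proof of Theorem 3.2.* By (2.5), the covariances are summable if and only if $\chi=\sum_j\beta_{0j}$ is finite. We use Stein's method in the form given by Bolthausen [8], together with a domination device of Newman [17].

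Fix points $t_l$ and coefficients $a_l$, finitely many of each, and put
$$f(u)=\sum_la_l\{I(u\le t_l)-t_l\}.$$
With all sites restricted to the cube, let
$$W=n^{-1/2}\sum_if(U_i),\qquad V_i=n^{-1/2}\sum_{|j-i|\le K}f(U_j).$$
Let $h$ be bounded, with two bounded derivatives. For fixed $K$,
$$h(W)-h(W-V_i)=V_ih'(W)+O(1/n).$$
By the ergodic theorem, $n^{-1/2}\sum_if(U_i)V_i$ converges in $L^1$ to
$$\tau_K=\sum_{j\in\mathbb Z^d,\ |j|\le K}E\{f(U_0)f(U_j)\}.$$
Therefore
$$E\{Wh(W)\}=\tau_KEh'(W)+B_{n,K}+o(1), \tag{3.3}$$
where $B_{n,K}=n^{-1/2}\sum_iE\{f(U_i)h(W-V_i)\}$.

(a) Define $f^*,W^*,V_i^*$ with $|a_l|$ in place of $a_l$. Both of the functions
$$\psi_\pm=\|h'\|(W^*-V_i^*)\pm h(W-V_i)$$
are nonincreasing in $\mathbf U$. By Lemma 2.1, $E\{(f^*\pm f)(U_i)\,\psi_\pm\}\ge0$ for all four choices of signs. Adding these inequalities in pairs gives
$$|E\{f(U_i)h(W-V_i)\}|\le\|h'\|\,E\{f^*(U_i)(W^*-V_i^*)\}.$$
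By (2.4), it follows that
$$|B_{n,K}|\le\|h'\|\Big(\sum_l|a_l|\Big)^2\sum_{|j|>K}\beta_{0j}.$$

Also $EW^2$ is bounded. Let $n\to\infty$ and then $K\to\infty$ in (3.3). Every weak limit point $W_\infty$ satisfies
$$E\{W_\infty h(W_\infty)\}=\tau Eh'(W_\infty),\qquad \tau=\sum_{l,l'}a_la_{l'}\Gamma(t_l,t_{l'}).$$
Taking sines and cosines for $h$ shows that its characteristic function solves $\varphi'(\theta)=-\tau\theta\varphi(\theta)$. So $W_\infty$ is $N(0,\tau)$, and the finite-dimensional distributions converge.

It remains to check that $G$ has a continuous version. The kernel $\Gamma$ takes values in $[0,\chi]$ and is concave in each argument. Hence
$$E\{G(s)-G(t)\}^2\le2\chi|s-t|/\delta\qquad\text{for }s,t\in[\delta,1-\delta].$$
Since $G$ is Gaussian, Kolmogorov's criterion gives a version continuous on $(0,1)$. Passing to the limit in (2.1) on finite grids gives
$$P\{\sup_{t\ge s}G(t)>\gamma\}\le\Gamma(s,s)^{1/2}/(s\gamma).$$
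By dominated convergence, $\Gamma(s,s)\to0$ as $s\to1$. As $G$ and $-G$ have the same law, $G(t)\to0$ almost surely as $t\to1$. Reflection handles $t\to0$.

Theorem 3.1 now gives $G_n\Rightarrow G$. The means converge because $E\|G_n\|^2\le9\chi$.

(b) Take $f(u)=2I(u\le\frac12)-1$ and $h=\arctan$. Then $\tau_K=\sum_{|j|\le K}\beta_{0j}$, and $B_{n,K}\ge0$ by Lemma 2.1. Suppose that $E|W|\le b$ along a subsequence. Then $P\{|W|\le2b\}\ge1/2$, so $Eh'(W)\ge1/\{2(1+4b^2)\}$. Now (3.3) gives $\tau_K\le\pi b(1+4b^2)$ for every $K$, contradicting $\chi=\infty$. Hence $E|W|\to\infty$, and $|W|\le2\|G_n\|$. □

**Corollary 3.1.** *In the setting of Corollary 2.1, let the $n_0$ null $p$-values form a cube of a field satisfying Theorem 3.2(a). If the threshold $\alpha R/n$ converges in probability to a constant $t^*>0$ as $n_0\to\infty$, then $\sqrt{n_0}\,\{\mathrm{FDP}/(\pi_0\alpha)-1\}$ converges in distribution to $N(0,\Gamma(t^*,t^*)/t^{*2})$.*

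*Proof.* By (2.6), when $R>0$ the quantity equals $G_{n_0}(\tau)/\tau$ with $\tau=\alpha R/n$. The limit process is continuous at $t^*$. □

**Remark 3.1.** Neither (1.2) nor Theorem 3.2(a) holds for associated variables. To see this, divide $(2^{-r},2^{1-r}]$, for each $r\ge1$, into $2^r$ cells of length $h_r=4^{-r}$. Put $p_r=2^{-r}$ and $n_r=r16^r$. Give each cell $c$ of generation $r$ its own iid Bernoulli sequence $(\eta_{c,j})$, chosen so that
$$\zeta_{c,i}=\min(\eta_{c,i+1},\dots,\eta_{c,i+2n_r})$$
is zero with probability $p_r$. Let the $V_i$ be iid uniform, with all these sequences independent. If $V_i=a+h_rv$ lies in the cell $c=(a,a+h_r]$, set
$$U_i=\begin{cases}a+h_rp_rv,&\zeta_{c,i}=0,\\ a+h_r\{p_r+(1-p_r)v\},&\zeta_{c,i}=1.\end{cases}$$
The $U_i$ are uniform, stationary and ergodic. They are associated, being nondecreasing functions of independent variables. For $t$ in a cell of generation $r$,
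$$\sum_jC_{0j}(t,t)\le\tfrac14+4n_rh_r^2p_r\le\tfrac94.$$
So $n\operatorname{Var}\hat F_n(t)$ is bounded uniformly in $n$ and $t$, and the covariances of the $U_i$ are summable.

A given cell has $\zeta_{c,1}=\dots=\zeta_{c,n_r}=0$ with probability at least $1-(1-p_r)^{1/2}\ge p_r/2$. This happens for some cell of generation $r$ with probability at least $1-e^{-1/2}$. An interval of length $h_r/2$ then contains none of the first $n_r$ observations, so $\sqrt{n_r}D_{n_r}\ge\sqrt r/4$. The empirical process is therefore not tight.

## 4. Donsker's theorem for normal distributions

Let $(X_1,\dots,X_n)\sim N_n(\mathbf 0,\boldsymbol\Sigma_n)$, where $\boldsymbol\Sigma_n=(\rho_{ij})$ is any correlation matrix, with largest eigenvalue $\lambda_n$. Let $U_i=1-\Phi(X_i)$ in the one-sided case and $U_i=2\{1-\Phi(|X_i|)\}$ in the two-sided case. Put
$$r_n^2=n^{-2}\sum_{i,j}\rho_{ij}^2,\qquad s_n^2=\begin{cases}r_n^2+n^{-2}\sum_{i,j}\rho_{ij}&\text{(one-sided)},\\ r_n^2&\text{(two-sided)}.\end{cases}$$
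By the Hermite expansion, $s_n^2$ is the order of $\sup_t\operatorname{Var}Z_n(t)$. Call a sequence of processes *asymptotically Gaussian* if every subsequence has a further subsequence converging weakly to a Gaussian process with continuous paths.

**Theorem 4.1.** *In either case, $Z_n/s_n$ is asymptotically Gaussian if and only if $\lambda_n/(ns_n)\to0$.*

The difficulty is again tightness. Let $c(t)=E\{X_1I(U_1\le t)\}$, which is zero in the two-sided case, and let $\bar X$ be the mean of the $X_i$. Put
$$Y_n(t)=Z_n(t)-c(t)\bar X,\qquad \varepsilon_n=\lambda_n/(nr_n)\le1.$$

**Lemma 4.1.** *There is an absolute constant $C$ such that, for every integer $K\ge0$ with $\varepsilon_n\le2^{-K/4}$,*
$$E\,\omega(Y_n,2^{-K})\le Cr_n2^{-K/12}.$$

We use Meyer's inequalities for tightness, as Nourdin and Nualart [19] did for partial sums. We also stop the chaining adaptively, in the spirit of Ossiander [22]. Related bounds on Kolmogorov distances appear in [7, 14, 15].

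The following standard facts are needed; see Nualart [21], Sections 1.4 and 1.5. Norms are taken under standard normal measure, $1<p<\infty$, and the constants do not depend on the dimension.

1. If a vector field $v\in W^{1,p}$ has mean zero, then $\|\langle v(x),x\rangle-\operatorname{div}v(x)\|_p\le C_p\|\,|\nabla v|_{HS}\|_p$, where $|\cdot|_{HS}$ is the Hilbert–Schmidt norm.
2. If $g\in L^p$ is a function on $\mathbb R$ with mean zero, then $x\psi-\psi'=g$ has a solution $\psi\in W^{1,p}$ with $\|\psi'\|_p\le C_p\|g\|_p$.
3. If $X,X'$ are jointly normal and standard, with correlation in $[-\frac12,\frac12]$, then $E\{a(X)b(X')\}\le\|a\|_{3/2}\|b\|_{3/2}$.

*Proof of Lemma 4.1.* Write $r=r_n$ and $d_i=n^{-1}\sum_j\rho_{ij}^2$. Then $n^{-1}\sum_id_i=r^2$ and $0<d_i\le\lambda_n/n=\varepsilon_nr$. Let $y_i(t)=\xi_i(t)-c(t)X_i$, and let $y_i(J)$ be its increment over an interval $J$. The increment of $c$ over $J$ is at most $|J|^{1/2}$ in absolute value.

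We first show that, for any set $\mathcal I$ of indices,
$$E\Big|n^{-1}\sum_{i\in\mathcal I}y_i(J)\Big|^4\le C\Big\{r^4|J|^{4/3}+r^2|J|\max_{i\in\mathcal I}d_i^2\Big\}. \tag{4.1}$$
We have $y_i(J)=g(X_i)$, where $g$ is orthogonal to $1$ and $x$, and $\|g\|_p\le C|J|^{1/p}$ for $p=3,4$. Take $\psi$ from fact 2. Then $E\psi(X_1)=E\{X_1g(X_1)\}=0$.

Write $X_i=\langle u_i,\zeta\rangle$, with unit vectors $u_i$ and $\zeta$ standard normal. Apply fact 1 to $v=n^{-1}\sum_{i\in\mathcal I}\psi(X_i)u_i$. With $a_i=\psi'(X_i)$,
$$|\nabla v|_{HS}^2=n^{-2}\sum_{i,j\in\mathcal I}\rho_{ij}^2a_ia_j\le n^{-1}\sum_{i\in\mathcal I}d_ia_i^2 .$$
The left side of (4.1) is thus at most $Cn^{-2}\sum_{i,j\in\mathcal I}d_id_jE(a_i^2a_j^2)$.

If $|\rho_{ij}|\le1/2$, fact 3 gives $E(a_i^2a_j^2)\le\|\psi'\|_3^4\le C|J|^{4/3}$. These pairs produce the first term of (4.1). For the other pairs, use $E(a_i^2a_j^2)\le\|\psi'\|_4^4\le C|J|$ and $2d_id_j\le d_i^2+d_j^2$. For each $i$ there are at most $4nd_i$ such indices $j$. These pairs contribute at most $C|J|n^{-1}\sum_{i\in\mathcal I}d_i^3$, which proves (4.1).

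Let $k_i$ be the smallest integer $k\ge0$ with $2^{-k/4}\le d_i/r$. Then $k_i\ge K$, and $k_i\ge k$ implies $d_i\le2r2^{-k/4}$. Put
$$\Delta_k=\max_J\Big|n^{-1}\sum_{i:\,k_i\ge k}y_i(J)\Big|,$$
where $J$ ranges over the $2^k$ dyadic intervals of length $2^{-k}$. Summing (4.1) over these intervals gives $E\Delta_k^4\le Cr^42^{-k/3}$.

For $t\in[0,1)$, let $t_k=2^{-k}\lfloor2^kt\rfloor$ and $t_k^+=t_k+2^{-k}$. Since $I(U_i\le t)$ is monotone in $t$,
$$y_i(t_{k_i})-e_i\le y_i(t)\le y_i(t_{k_i}^+)+e_i,\qquad e_i=2^{-k_i/2}(1+|X_i|).$$
Each of $(t_{k-1},t_k]$ and $(t_k^+,t_{k-1}^+]$ is either empty or a dyadic interval of length $2^{-k}$. Telescope both bounds from level $K$ to level $k_i$ and average over $i$. With $\bar e=n^{-1}\sum_ie_i$, we get
$$|Y_n(t)-Y_n(t_K)|\le\sum_{k\ge K}\Delta_k+\bar e.$$
Adjacent grid values at level $K$ differ by at most $\Delta_K$, so
$$\omega(Y_n,2^{-K})\le3\sum_{k\ge K}\Delta_k+2\bar e.$$
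Finally, $2^{-k_i/2}\le(d_i/r)^2\le\varepsilon_nd_i/r$. Hence $E\bar e\le2\varepsilon_nr\le2r2^{-K/4}$, and the lemma follows. □

*Proof of Theorem 4.1.* Suppose that $\lambda_n/(ns_n)\to0$, and pass to a subsequence along which $r_n/s_n$ converges. If the limit is zero, Lemma 4.1 with $K=0$ shows that $\|Y_n\|/s_n\to0$ in probability. Otherwise $\varepsilon_n\to0$, and the lemma applies to each fixed $K$ for large $n$. The function $c$ is continuous, and $\bar X/s_n$ has variance at most one in the one-sided case. In all cases, $Z_n/s_n$ is tight with continuous limit points.

Let $h_q$ be the orthonormal Hermite polynomials, and expand
$$Z_n(t)/s_n=\sum_qc_q(t)W_{n,q},\qquad W_{n,q}=(ns_n)^{-1}\sum_ih_q(X_i).$$
Here $\sum_qc_q(t)^2\le1/4$, and only even $q\ge2$ occur in the two-sided case. The $W_{n,q}$ that occur are orthogonal and have variance at most one. So the series converges in $L^2$ uniformly in $n$. Pass to a further subsequence along which all these variances converge.

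By the multivariate fourth moment theorem ([20], Chapters 5 and 6), finitely many of the $W_{n,q}$ are jointly asymptotically normal if the contractions of orders $1\le l<q$ of the kernels $(ns_n)^{-1}\sum_iu_i^{\otimes q}$ tend to zero. With $\mathbf A=(\rho_{ij}^l)$ and $\mathbf B=(\rho_{ij}^{q-l})$, the squared norm of such a contraction is
$$\frac{\operatorname{tr}(\mathbf{ABAB})}{(ns_n)^4}\le\frac{\|\mathbf A\|_{op}^2\,|\mathbf B|_{HS}^2}{(ns_n)^4}\le\frac{\lambda_n^2n^2r_n^2}{(ns_n)^4}\le\Big(\frac{\lambda_n}{ns_n}\Big)^2.$$
Here $\|\mathbf A\|_{op}\le\lambda_n$ by the Schur product theorem. This proves sufficiency, with the covariances converging along the same subsequence.

Conversely, suppose that $Z_n/s_n$ converges along a subsequence to a continuous Gaussian process. For $f\in C^1[0,1]$, the variable $s_n^{-1}\int f\,dZ_n=-s_n^{-1}\int Z_nf'$ has a normal limit, possibly degenerate. For every $f\in L^2[0,1]$, the Hermite expansion gives $\operatorname{Var}\int f\,dZ_n\le s_n^2\|f\|_2^2$. Since $h_2(X_i)$ is a square integrable function of $U_i$, approximation shows that every limit point of $W_{n,2}$ is normal.

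Now $W_{n,2}$ is a centered Gaussian quadratic form with bounded variance, so all its moments are bounded. Its fourth cumulant, $12\operatorname{tr}(\boldsymbol\Sigma_n^4)/(ns_n)^4$, must therefore tend to zero. Hence $\lambda_n/(ns_n)\to0$ along the subsequence, which proves necessity. □

**Remark 4.1.** Put $\kappa_n=n^{-1}+|n^{-2}\sum_{i\ne j}\rho_{ij}|$. Delattre and Roquain [11] treat the one-sided case under the assumption
$$n^{-2}\sum_{i\ne j}\rho_{ij}^2=o(\kappa_n). \tag{4.2}$$
For tightness they add a condition, their $(H_1)$, on $\sum_{i\ne j}\rho_{ij}^4$. Under (4.2) alone, $s_n^2$ has the same order as $\kappa_n$, and
$$\lambda_n/n\le n^{-1}+\Big(n^{-2}\sum_{i\ne j}\rho_{ij}^2\Big)^{1/2}=o(s_n).$$
Theorem 4.1 therefore shows that $(H_1)$ can be deleted from their Theorem 3.1.

## 5. Concluding remarks

Condition 1.1 is usually invoked to justify a procedure designed for independent statistics. The results above show that it also describes how the sample differs from an independent one. The quantity $1/\bar\beta_n$ serves as an effective sample size for the whole empirical cdf, and Corollary 2.1 bounds the realized false discovery proportion using bivariate null distributions at a single threshold.

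Two limitations should be noted. The necessity in Theorem 3.2 concerns the mean of the Kolmogorov–Smirnov statistic; we have not decided whether weak convergence alone forces summable covariances. Also, Section 4 concerns fluctuations of the empirical cdf and does not establish (1.1) for two-sided normal tests with arbitrary correlation. Zhang [30] gives recent results on that conjecture.
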